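# Action Sampling in Lipschitz POMDPs with Additive Motion: When the Error Is of Second Order

Claude

*Autonomous unpublished manuscript*

***Abstract*— A point-based planner for a Partially Observable Markov Decision Process (POMDP) with continuous controls maximizes over a finite sample of them. For Lipschitz POMDPs with translation-invariant motion, Kurniawati, Bandyopadhyay, and Patrikalakis bounded the loss due to the resulting displacement errors by order $H^2\Lambda\delta$. Here $\delta$ is the spacing of the sampled displacements, $H$ is the effective horizon, and $\Lambda$ is the sensitivity of one step to the state. This paper proves a bound for the same class that contains theirs and shows when it can be made much smaller. Suppose that displacement is affine in the control, that the controls form a polytope in $\mathbb R^m$, and that all controls earn the same reward at a given state. Then $N$ suitably placed samples lose $O(H\Lambda\delta\min\{1,(J+HK_Z)\delta\})$, where $\delta=N^{-1/m}$, $K_Z$ is the sensor's Lipschitz constant, and $J$ is the variation of the density of the initial belief or of the motion noise. This saves a factor of $H$, and it squares the rate when $J$ is finite. For $H\ge2$ and small $\delta$, a matching lower bound holds for every sample set fixed in advance. For finite $J$, the rate $N^{-2/m}$ extends to compact convex control sets and to rewards that are semiconvex in the control. The order of the error from belief sampling is unchanged.**

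## I. Introduction

A robot usually has a continuum of controls, while a planner can compare only finitely many. The number it compares is the branching factor of its search, so it is important to know how few are enough.

Kurniawati, Bandyopadhyay, and Patrikalakis [6] studied this question for their planner, Guided Cluster Sampling (GCS). They considered LS- and LA-continuous POMDPs, in which motion is translation invariant and the reward and sensor are Lipschitz (Section III). Write

$$H=\frac1{1-\gamma},\qquad \Lambda=K_{RS}+HK_ZR_{\max}.$$

Their main result [6, Theorem 3] bounds the limiting error of point-based value iteration by

$$HK_{RA}\delta_A+H^2\Lambda\big(4\delta_B+\gamma h(\delta_A)\big),\tag{1}$$

where $\delta_A$ and $\delta_B$ are the dispersions of the sampled actions and beliefs. With $N$ samples from an $m$-dimensional control set and linear $h$, the action terms decay as $N^{-1/m}$.

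There are three obstacles to a better bound. First is the lack of smoothness. Sampling near a smooth maximum loses only the square of the spacing, but here the reward and sensor are merely Lipschitz.

Second is accumulation. Each replaced control displaces all later states. The next control cannot always undo the displacement, because it may already be at an actuator limit.

Third is partial observability. A displaced robot receives different observations, and these change the controls that it will request later.

This paper addresses the three obstacles by rounding a policy so that its accumulated displacement has mean zero and bounded variance. The rounding is used only in the analysis, and the planner's backups stay the same. We obtain the following results.

1. Theorem 3 gives an error bound for all LS- and LA-continuous POMDPs on $\mathbb R^d$ and all sample sets. The bound (1) is a special case.
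2. Corollary 1 gives the rate $N^{-2/m}$ for suitably placed samples. It assumes affine displacement, a compact convex control set, a reward that is semiconvex in the control, and an initial belief or motion noise of bounded variation.
3. Corollary 2 determines the worst-case loss of the best fixed set of $N$ controls, up to a factor that depends only on the control set. It assumes affine displacement, a polytope of controls, $K_{RA}=0$, $\gamma\ge1/2$, and large $N$. With $\delta=N^{-1/m}$, that loss is of order
$$H\Lambda\delta\,\min\{1,(J+HK_Z)\delta\},$$
whereas (1) gives $H^2\Lambda\delta$.

The term $HK_Z$ beside $J$ is specific to partial observability. Repeated sensing sharpens even a very flat belief, and a sharp belief makes precise control more valuable.

## II. Related Work and Background

### A. Sampling continuous actions

The closest work is [6], whose model and simplified planner we use. Finite action sets are known to be asymptotically optimal for POMDPs under weak continuity [16]. The quantitative results of [4, 8] concern states, observations, and particles, and take the action set to be finite. Voronoi progressive widening [9] gives a convergence guarantee for tree search with continuous actions. The rate in [7] depends on the number of sampled actions, but it concerns a regularized objective whose optimum can differ from that of the POMDP.

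For fully observed problems, Saldi, Linder, and Yüksel [15] prove the rate $N^{-1/m}$. They show that it is attained by a cost with a kink in the action, an effect that the term $\beta$ below accounts for. Related Lipschitz bounds appear in [17]. Miao [12] proves a quadratic bound for fully observed scalar diffusions when the sample contains both endpoints of the control interval. Its constant involves derivative bounds on the value function. Our second-order bound allows partial observation and any dimension, and the reward and sensor need only be Lipschitz in the state.

Several of our tools come from elsewhere. Keeping the accumulated control error small is the idea behind sum-up rounding in deterministic control [14]. Kulkarni, Reis, and Rothvoss [5] showed that vectors can be signed online so that each partial sum has bounded variance. We use Aden-Ali's construction by three coupled walks [1], which builds on [10]; see also [2]. The passage from signs to rounding follows the binary method of [11]. Our sampling of convex sets adapts the projection argument of [3].

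### B. POMDP Background

We consider a POMDP $\langle S,A,O,T,Z,R,\gamma\rangle$ with initial belief $b_0$. The state space is $S=\mathbb R^d$ with the Euclidean norm, and $|R|\le R_{\max}$. As in [6], the observation space is normalized: $Z(s,a,\cdot)$ is a density with respect to a probability measure $\lambda$ on $O$. All functions are assumed measurable.

A policy $\pi$ chooses $a_k$ as a function of $o_1,\dots,o_k$. Its value is $V_\pi(b_0)=\mathbb E\sum_{t\ge0}\gamma^tR(s_t,a_t)$, and $V^*=\sup_\pi V_\pi$. For a finite set $\hat A$ of sampled actions, $\hat V^*$ is the supremum over policies that use only $\hat A$. A private random seed does not increase either supremum, since one can condition on it.

### C. Point-based POMDP

We analyze the planner of [6, Section VI], which uses primitive actions and exact backups. It starts from $V_0=-HR_{\max}$. Each iteration backs up the current $\alpha$-functions at every sampled belief, maximizing over $\hat A$. The result after $n$ iterations is $V_n$, and $V_n\le\hat V^*\le V^*$.

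Distances between beliefs are measured in the Wasserstein metric $W_1$. The sampled beliefs have *dispersion $\delta_B$ to depth $n$* if there are sets of beliefs $\mathscr R_0\ni b_0,\mathscr R_1,\dots,\mathscr R_n$ with the following property. For $k<n$, each belief in $\mathscr R_k$ is within $\delta_B$ of a sampled belief whose successors under $\hat A$ lie in $\mathscr R_{k+1}$. This holds if the samples are $\delta_B$-dense in the belief space. It also holds if they contain a $\delta_B$-dense subset of each level of the belief tree.

## III. POMDP Formulation

We first restate the two continuity conditions of [6].

**Definition 1** *A POMDP is LS-continuous with parameters $(K_{RS},K_Z)$ if the law of the displacement $s'-s$ depends only on the action, and $R$ and $Z$ are Lipschitz in the state with constants $K_{RS}$ and $K_Z$.*

**Definition 2** *Let $\mathscr P$ be a finite partition of $A$ into classes, each with a metric $D_P$. A POMDP is LA-continuous with parameters $(K_{RA},h)$, where $h$ is increasing and $h(0)=0$, if any two actions $a,a'$ in one class $P$ satisfy:*

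1) *Their displacement laws differ by a translation of length at most $h(D_P(a,a'))$.*
2) *$Z(\cdot,a,\cdot)=Z(\cdot,a',\cdot)$.*
3) *$|R(s,a)-R(s,a')|\le K_{RA}D_P(a,a')$ for all $s$.*

No probability measure is invariant under a nonzero translation, so the translations in property 1 are unique and compose additively. Hence for $a\in P$ the motion has the form

$$s'=s+g(a)+w,\qquad w\sim\rho_P,\qquad |g(a)-g(a')|\le h(D_P(a,a'))\quad(a'\in P).$$

Let $M$ be the span of the differences $g(a)-g(a')$ within classes, and let $m\ge\dim M$. In the model of [6], the controls move the robot and leave the map fixed, so $m$ does not grow with the map. We assume that $\hat A$ meets every class.

Next we measure how smooth the uncertainty is along $M$. For a finite signed measure $\mu$, let $\|\mu\|$ be its total variation norm. Let $\|\nabla\mu\|$ be the total variation of its distributional gradient along $M$, which may be infinite.

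**Definition 3** *For a probability measure $\nu$, let $\omega_\nu(x)=\inf_{\nu'}\{\|\nu-\nu'\|+x\|\nabla\nu'\|\}$, where $\nu'$ ranges over probability measures with $\|\nabla\nu'\|<\infty$. Set*

$$\omega=\min\{\omega_{b_0},\ \max_P\omega_{\rho_P}\},\qquad J=\min\{\|\nabla b_0\|,\ \max_P\|\nabla\rho_P\|\},$$

*where the maxima are over classes with more than one action.*

The function $\omega_\nu$ is a version of Peetre's $K$-functional, and defining it places no condition on the model. We have $\omega(x)\le Jx$ for $x>0$. If $b_0$ has a density, then $\omega(x)\to0$ as $x\to0$, even when $J=\infty$. If $M$ is a plane and the motion noise is uniform on a disc of radius $\sigma$ in that plane, then $J\le2/\sigma$ for every initial belief.

## IV. Overview of Balanced Rounding

The proof of (1) replaces each action by its nearest sample. We replace it by a random nearby sample whose mean displacement is close to the intended one.

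**Definition 4** *A rounding scheme of spread $r$ assigns to each action $a$ a distribution $p_a$ on the sampled actions in its class, with support of diameter at most $r$. Write*

$$\bar g(a)=\mathbb E_{\hat a\sim p_a}\,g(\hat a),\qquad \bar R(s,a)=\mathbb E_{\hat a\sim p_a}R(s,\hat a).$$

*The bias at $a$ is $\kappa(a)=|\bar g(a)-g(a)|$. The cost of the scheme is $\beta=\sup_{s,a}\max\{0,R(s,a)-\bar R(s,a)\}$.*

The analysis passes through the *averaged model*, which has $\bar g,\bar R$ in place of $g,R$. Moving from the original model to the averaged model costs an amount determined by the bias and by $\beta$.

A robot with sampled actions then imitates the averaged model. Independent draws from $p_a$ would let the gap between the two trajectories grow as the square root of time. We correlate the draws so that the gap has mean zero and bounded variance. Every draw stays in the support of $p_a$, so no spare control authority is needed.

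Finally, we expand the likelihood of a whole observation sequence. Fixing that sequence fixes the requested actions, which removes the feedback from rounding errors to later requests. Terms containing two errors are of second order. Terms containing one error have mean zero to first order, and their remainder is controlled by moving a derivative onto the distribution of the state.

## V. Balanced Rounding

### A. Rounding a sequence of actions

For a scheme of spread $r$, put

$$\eta=6\sqrt m\,h(r).$$

**Theorem 1** *Suppose all probabilities in the scheme are multiples of $2^{-L}$ for some $L$. There is a rule that chooses $\hat a_k$ from $a_0,\dots,a_k$ and a private seed, with the following property. For every fixed action sequence and every $k$, the action $\hat a_k$ has law $p_{a_k}$, and*

$$e_k=\sum_{j<k}\big(g(\hat a_j)-\bar g(a_j)\big)\quad\text{satisfies}\quad \mathbb Ee_k=0,\qquad \mathbb E|e_k|^2\le\eta^2 .$$

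This combines the tools of [1] and [11]. The bound does not depend on $k$ or $L$. Proofs of this and all later results appear in the Appendix.

### B. Choosing the sampled actions

When $g$ is affine, the bias is small if nearby samples surround each control. Call $\hat U\subset U$ *$(\delta,\kappa)$-enclosing* if every $a\in U$ is within $\kappa$ of the convex hull of the samples within $\delta$ of $a$.

**Theorem 2** *Let $U\subset\mathbb R^m$ be compact and convex. There are constants $C,N_0$, depending only on $U$, such that the following hold for $N\ge N_0$.*

1) *If $U$ is a polytope, some set of at most $N$ samples is $(CN^{-1/m},0)$-enclosing.*
2) *If $m\ge2$, some set of at most $N$ samples is $(CN^{-1/m},CN^{-2/(m-1)})$-enclosing.*
3) *For any sample set of dispersion $\delta_A$, a control whose $\delta_A$-ball lies in $U$ is a convex combination of samples within $2\delta_A$ of it.*

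The samples in part 2 are obtained by sampling an enlargement of $U$ and clipping the results to $U$.

## VI. Approximation bound

For a policy $\pi$, let $\kappa_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E_\pi\kappa(a_t)$ be its discounted average bias in the original model.

**Theorem 3** *Consider an LS- and LA-continuous POMDP as in Section II-B, a set of sampled actions, and any rounding scheme of spread $r$. For every policy $\pi$, we have $V_\pi(b_0)-\hat V^*(b_0)\le\mathcal E_\pi$, where*

$$\mathcal E_\pi=H\beta+\gamma H^2\Lambda\kappa_\pi+H(K_{RA}r+\Lambda\eta)\min\{1,\ \omega(\eta)+2HK_Z\eta\}.\tag{2}$$

*If the sampled beliefs have dispersion $\delta_B$ to depth $n$, then*

$$0\le V^*(b_0)-V_n(b_0)\le\sup_\pi\mathcal E_\pi+2H^2\Lambda\delta_B+2\gamma^nHR_{\max}.\tag{3}$$

*If an optimal policy exists, the supremum may be replaced by $\mathcal E_\pi$ for that policy.*

Rounding to the nearest sample has $r=\eta=0$, $\beta\le K_{RA}\delta_A$, and $\kappa_\pi\le h(\delta_A)$. As $n\to\infty$, the bound (3) then becomes (1), with $2\delta_B$ in place of $4\delta_B$.

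Other schemes can do better with the same samples. Suppose the actions are a compact convex control set and some singleton classes, and $g$ is affine on the controls. By part 3 of Theorem 2, the term containing $H^2\Lambda\kappa_\pi$ need only be charged for steps at which the control is within $\delta_A$ of the boundary. Enclosing samples reduce that charge as well.

**Corollary 1** *In addition, let $A$ consist of a compact convex class $U\subset\mathbb R^m$ with the Euclidean metric and finitely many singleton classes. Suppose that $g$ is affine on $U$, that $h(x)=x$, and that $a\mapsto R(s,a)+K_2|a|^2/2$ is convex on $U$ for every $s$, where $K_2\ge0$. Put $\delta=N^{-1/m}$. Put $\kappa_N=0$ if $U$ is a polytope and $\kappa_N=N^{-2/(m-1)}$ otherwise. The samples in parts 1 and 2 of Theorem 2 give*

$$V^*(b_0)-\hat V^*(b_0)\le C_UH\Big[(K_{RA}+\Lambda)\,\delta\min\{1,(J+HK_Z)\delta\}+K_2\delta^2+(K_{RA}+H\Lambda)\kappa_N\Big].$$

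*In particular, the loss is $O(N^{-2/m})$ whenever $J<\infty$.*

For a polytope with $K_{RA}=0$, the bound (1) requires order $(H^2\Lambda/\varepsilon)^m$ controls to guarantee an action loss of at most $\varepsilon$. Corollary 1 requires only order

$$\min\Big\{(H\Lambda/\varepsilon)^m,\ \big(H\Lambda(J+HK_Z)/\varepsilon\big)^{m/2}\Big\}.$$

## VII. Lower bound setup and results

### A. Scenario

A vessel must hold station against a current. Under a control $a\in U$, its position $y\in\mathbb R^m$ changes by $a-a^*$, for a fixed $a^*\in U$. One further action, *flip*, leaves $y$ unchanged and increments a counter. There is no motion noise.

Besides $y$ and the counter, the state contains a clock, a static hidden parameter $\zeta$, and $\ell=2\lfloor H\rfloor$ hidden fair bits. The bits are independent of each other and of $(y_0,\zeta)$.

Let $f$ and $\tilde f$ be functions of $(y,\zeta)$ with values in $[0,1]$. They are Lipschitz in $y$ with constants $K_Z/8$ and $K_{RS}/(2R_{\max})$, respectively.

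For $1\le k\le\ell$, if $a_{k-1}$ is a control, the observation $o_k$ shows bit $k$ with probability $f(y_k,\zeta)$. All other observations after a control are blank, and *flip* produces a symbol of its own.

A control at a time $t$ with $\ell<t\le2\ell$ earns $\pm R_{\max}\tilde f(y_t,\zeta)$. The sign is positive when the counter and the sum of the bits have the same parity. All other rewards are zero. Thus the vessel needs every bit in order to earn anything on average.

### B. Results

**Theorem 4** *Let $\gamma\ge1/2$ and $K_{RS},K_Z,R_{\max},J\in(0,\infty)$. Let $\hat U$ be a finite nonempty subset of $U\subset\mathbb R^m$, and take $\hat A=\hat U\cup\{flip\}$. In each case below there is an LS- and LA-continuous instance of the scenario, with these constants, $K_{RA}=0$, $h(x)=x$, and $\|\nabla b_0\|\le J$, that satisfies the stated bound. The constant $c_m>0$ depends only on $m$.*

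1) *If some control is at distance at least $\delta$ from $\hat U$, where $0<\delta\le R_{\max}/\Lambda$, then*
$$V^*(b_0)-\hat V^*(b_0)\ge c_mH\Lambda\delta\min\{1,(J+HK_Z)\delta\}.$$
2) *If some control is at distance at least $\kappa>0$ from the convex hull of $\hat U$, and $J\ge\Lambda/R_{\max}$, then*
$$V^*(b_0)-\hat V^*(b_0)\ge c_mH\min\{R_{\max},H\Lambda\kappa\}.$$

Part 2 shows why dispersion alone cannot give a better order than (1). Samples that fall short of an actuator limit cause a lag that keeps growing, even when $J$ is finite.

Now consider all models of Corollary 1 with $K_{RA}=0$, with given $\gamma,K_{RS},K_Z,R_{\max}$, and whose constant in Definition 3 is at most $J$. Let $\mathcal L_N$ be the smallest worst-case value of $V^*(b_0)-\hat V^*(b_0)$ achievable with $N$ controls fixed before the model is chosen.

**Corollary 2** *Let the constants be as in Theorem 4, let $N\ge N_0$, and suppose $\delta=N^{-1/m}\le R_{\max}/\Lambda$. If $U$ is a polytope with nonempty interior, then*

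$$\mathcal L_N=\Theta\big(H\Lambda\delta\min\{1,(J+HK_Z)\delta\}\big).$$

*If $U$ is a ball, $m\ge2$, and $J\ge\Lambda/R_{\max}$, the same holds after adding $H\min\{R_{\max},H\Lambda N^{-2/(m-1)}\}$ inside $\Theta$. The implied constants depend only on $U$.*

## VIII. Conclusion

We have strengthened the approximation bound of [6] on its own class of POMDPs. For affine displacement on a compact convex control set, rewards semiconvex in the control, and finite $J$, suitably placed samples give an action loss of $O(N^{-2/m})$. For polytopes with $K_{RA}=0$, Corollary 2 gives the exact order in the number of samples, the horizon, and the Lipschitz constants, within its stated range.

Like (1), our bound concerns primitive actions and exact backups, so it does not cover the action sequences used by the full GCS planner. We improve the belief sampling term only by a constant and do not claim that it is sharp.

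## Appendix

### A. Proof of Theorem 1

We begin with a signing lemma. The construction is a variant of the one in [1], and we include its proof for completeness.

**Lemma 1** *There is an online randomized choice of signs $\varepsilon_i$ such that, for every fixed sequence $v_1,v_2,\dots\in M$ with $|v_i|\le1$, each sign is fair and $\mathbb E|\sum_{i\le k}\varepsilon_iv_i|^2\le36m$ for every $k$.*

Proof of Lemma 1. Let $\phi$ be the standard Gaussian density on $M$, and draw three points $X^1,X^2,X^3$ independently from it. A zero input receives a fair coin. For an input $v\ne0$, define

$$q_\pm(x)=\tfrac13\min\{1,\phi(x\pm v)/\phi(x)\}.$$

Consider the kernel that moves $x$ to $x\pm v$ with probability $q_\pm(x)$ and otherwise stays. It preserves $\phi$, because $\phi(x)q_+(x)=\phi(x+v)q_-(x+v)$.

We have $q_++q_-\ge1/3$. This is clear if one density ratio is at least one. Otherwise the sum equals $\frac23e^{-|v|^2/2}\cosh\langle x,v\rangle$, which exceeds $1/3$.

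Write $q_\pm^i=q_\pm(X^i)$ and $\sigma_i=q_+^i+q_-^i\in[\frac13,\frac23]$. We couple steps $z_1,z_2,z_3\in\{-1,0,1\}$ with these probabilities so that their sum is $\pm1$. Put $\theta=(\sigma_1+\sigma_2+\sigma_3-1)/2$, so that $0\le\theta\le\min_i\sigma_i$. Choose

$$u_i\in\big[\max\{0,\theta-q_-^i\},\ \min\{\theta,q_+^i\}\big]\quad\text{with}\quad\theta\le u_1+u_2+u_3\le2\theta .$$

Such a choice exists. Each interval is nonempty, and both $\sum_iq_+^i$ and $\sum_iq_-^i$ are at least $\sum_i\sigma_i-1=2\theta$. Hence the upper endpoints sum to at least $\theta$, and the lower endpoints sum to at most $2\theta$.

Lay consecutive arcs of lengths $u_1,u_2,u_3$ around a circle of length $\theta$. Almost every point is covered once or twice. With probability $\theta$, pick a uniform point on the circle, and set $z_i=1$ if arc $i$ covers it and $z_i=-1$ otherwise.

In the remaining cases exactly one step is nonzero. We take $z_i=1$ with probability $q_+^i-u_i$, and $z_i=-1$ with probability $q_-^i-\theta+u_i$. The total probability is $\theta+\sum_i(\sigma_i-\theta)=1$, and the marginals are as required.

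Output $\varepsilon=z_1+z_2+z_3$ and replace each $X^i$ by $X^i+z_iv$. Each point remains standard Gaussian, and the signed partial sum equals $\sum_i(X^i_{\rm current}-X^i_{\rm initial})$. This has $L^2$ norm at most $6\sqrt m$. It has mean zero at every time, so every sign is fair. □

To prove Theorem 1, run $L$ independent copies of Lemma 1, scaled to inputs of length at most $h(r)/2$. When $a_k$ arrives, write $p_{a_k}$ as the uniform distribution on a list of $2^L$ samples, with repetitions.

For $j=L,\dots,1$, pair the $2^j$ entries of the current list. For each pair $(z,z')$, give $(g(z)-g(z'))/2$ to copy $j$. Keep $z$ if the sign is positive and $z'$ otherwise. The last remaining entry is $\hat a_k$.

The inputs of copy $j$ depend only on the fixed action sequence and on copies with larger indices. Conditional on those copies, Lemma 1 applies. Each halving therefore preserves the empirical distribution of the list in expectation. This gives $\hat a_k\sim p_{a_k}$ and $\mathbb Ee_k=0$.

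Stage $j$ changes the average of $g$ over the list by $2^{1-j}$ times the signed sum of its inputs. Hence $e_k=\sum_j2^{1-j}W_j$, where $W_j$ is the signed sum of all inputs to copy $j$ before time $k$. Each $W_j$ has $L^2$ norm at most $3\sqrt m\,h(r)$, so $e_k$ has $L^2$ norm at most $\eta$. □

### B. Proof of Theorem 2

For part 1, triangulate $U$ and subdivide each simplex edgewise into $O(k^m)$ simplices of diameter $O(1/k)$. Take their vertices as samples, with $k$ a small constant times $N^{1/m}$.

For the other parts we use a consequence of convex separation. A point $a$ is within $\kappa$ of the convex hull of a finite set if, for every unit vector $u$, the set contains a point $z$ with $\langle u,z-a\rangle\ge-\kappa$.

For part 3, the sample $z$ nearest to $a+\delta_Au$ satisfies $|z-a|\le2\delta_A$ and $\langle u,z-a\rangle\ge0$.

For part 2, let $U_1$ be the set of points within distance one of $U$, and let $\Pi$ be the nearest-point projection onto $U$. Take a $\delta$-net of $U_1$ and a $\delta'$-net of its boundary, with $\delta'\le\delta$. The samples are the projections of both nets. Their number is $O(\delta^{-m}+\delta'^{-(m-1)})$, so we can take $\delta=O(N^{-1/m})$ and $\delta'=O(N^{-1/(m-1)})$.

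Fix $a\in U$ and a unit vector $u$. Follow $x=a+\theta u$ from $\theta=0$ until either $|\Pi(x)-a|=2\delta$ or $x\in\partial U_1$. Choose a net point $x'$ at distance $\xi$ from $x$, with $\xi\le\delta$ in the first case and $\xi\le\delta'$ in the second.

Let $z=\Pi(x')$. Since $\Pi$ is nonexpansive, $|z-a|\le3\delta$. The projection inequality $\langle x'-z,a-z\rangle\le0$ gives

$$\theta\,\langle u,z-a\rangle\ge|z-a|\,\big(|z-a|-\xi\big).$$

In the first case, $|z-a|\ge2\delta-\xi\ge\xi$, so $\langle u,z-a\rangle\ge0$. In the second case, $\theta\ge1$, so $\langle u,z-a\rangle\ge-\delta'^2/4$. The samples are therefore $(3\delta,\delta'^2/4)$-enclosing. □

### C. Proof of Theorem 3

We need three lemmas. The first obtains a second-order estimate from a Lipschitz function and a measure of bounded variation.

**Lemma 2** *Let $\mu$ be a finite signed measure with $\|\nabla\mu\|<\infty$.*

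1) *For bounded $G$ and $y\in M$, we have $\big|\int(G(x+y)-G(x))\,\mu(dx)\big|\le\sup|G|\,|y|\,\|\nabla\mu\|$.*
2) *If $F$ is continuously differentiable and $K$-Lipschitz, and $e$ is a mean-zero random vector in $M$, then $\big|\mathbb E\int(F(x+e)-F(x))\,\mu(dx)\big|\le\frac K2\,\mathbb E|e|^2\,\|\nabla\mu\|$.*

Proof of Lemma 2. Integrating the gradient along a segment gives $\|\mu(\cdot-y)-\mu\|\le|y|\,\|\nabla\mu\|$, which proves part 1. For part 2, put $G=\langle e,\nabla F\rangle$, so that $\sup|G|\le K|e|$. Then

$$F(x+e)-F(x)=G(x)+\int_0^1\big(G(x+\theta e)-G(x)\big)\,d\theta .$$

The first term has mean zero, and part 1 bounds the second. □

Let $\bar V_\pi$ be the value of $\pi$ in the averaged model. Let $\hat\pi$ be the policy that passes its observations to $\pi$ and rounds the requested actions by Theorem 1. Put $c=K_{RA}r$.

**Lemma 3** *If the scheme is as in Theorem 1, then*

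$$|V_{\hat\pi}(b_0)-\bar V_\pi(b_0)|\le H(c+\Lambda\eta)\min\{1,\ \omega(\eta)+2HK_Z\eta\}.$$

Proof of Lemma 3. Draw independently an initial state $s_0\sim\nu$, the rounding seed, and one noise vector for each time and class.

Fix $t$ and a sequence $o=(o_1,\dots,o_t)$. It determines the requested actions $a_0,\dots,a_t$. Let $s_k$ be the resulting states in the averaged model. Rounding preserves the class of each action, so the states under $\hat\pi$ are $s_k+e_k$. Define

$$x_k=Z(s_k,a_{k-1},o_k),\qquad y_k=Z(s_k+e_k,a_{k-1},o_k)\qquad(1\le k\le t),$$
$$x_{t+1}=\bar R(s_t,a_t),\qquad y_{t+1}=R(s_t+e_t,\hat a_t),$$

and put $\Delta_k=y_k-x_k$. The difference between the expected rewards at time $t$ is

$$D_t(\nu)=\int\mathbb E\Big[\prod_{k=1}^{t+1}y_k-\prod_{k=1}^{t+1}x_k\Big]\,\lambda^t(do).$$

This is linear in $\nu$, and we extend it to signed measures. We use three facts.

* **(F1)** The quantities $a_{k-1},s_k,e_k$ depend on $o$ only through $o_1,\dots,o_{k-1}$. If we integrate in the order $o_t,\dots,o_1$, each observation factor $x_k$ or $y_k$ integrates to one. So does an omitted factor, since $\lambda$ is a probability measure.
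* **(F2)** For fixed $o$, Theorem 1 applies to averages over the seed. The $x_k$ do not involve the seed.
* **(F3)** We have $|\Delta_k|\le K_Z|e_k|$ for $k\le t$, and $|\Delta_{t+1}|\le K_{RS}|e_t|+c$.

*First-order estimate.* Telescoping gives

$$\prod_ky_k-\prod_kx_k=\sum_k\Big(\prod_{j<k}x_j\Big)\Delta_k\Big(\prod_{j>k}y_j\Big).\tag{4}$$

In each term, apply (F3) and bound any remaining reward factor by $R_{\max}$. Integrate out the later factors $y_j$ by (F1). Then average over the seed by (F2), and finally integrate out the $x_j$. This yields

$$|D_t(\nu)|\le\|\nu\|\,(c+K_{RS}\eta+tK_ZR_{\max}\eta).$$

Since $\sum_t t\gamma^t\le H^2$,

$$\sum_t\gamma^t|D_t(\nu)|\le\|\nu\|\,H(c+\Lambda\eta).\tag{5}$$

*Second-order estimate.* Let $\nu$ be a probability measure with $J_\nu=\|\nabla\nu\|<\infty$. We may assume that $Z$ and $R$ are smooth in $s$. Indeed, mollification preserves their bounds, Lipschitz constants, and normalization. It converges uniformly, so $D_t(\nu)$ converges for each $t$.

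Expanding the last product in (4) once more gives

$$\prod_ky_k-\prod_kx_k=\sum_k\Delta_k\prod_{j\ne k}x_j+\sum_{k<l}\Big(\prod_{j<l,\ j\ne k}x_j\Big)\Delta_k\Delta_l\Big(\prod_{j>l}y_j\Big).\tag{6}$$

Treat the double sum in the same order as above. For fixed $o$, Cauchy–Schwarz gives $\mathbb E|e_k||e_l|\le\eta^2$. The double sum therefore contributes at most

$$\tbinom t2K_Z^2R_{\max}\eta^2+tK_Z\eta\,(K_{RS}\eta+c).\tag{7}$$

For the single sum, fix $o$ and the noise vectors. Each $s_j$ is then $s_0$ plus a constant. Regard $\Psi_k=\prod_{j\ne k}x_j$ as a function of $s_0$, and let $\mu_k=\Psi_k\nu$. The product rule gives

$$\|\nabla\mu_k\|\le\int|\Psi_k|\,d|\nabla\nu|+\int|\nabla\Psi_k|\,d\nu .$$

A differentiated observation factor is bounded by $K_Z$, and a differentiated reward factor by $K_{RS}$. By (F1),

$$\int\|\nabla\mu_k\|\,\lambda^t(do)\le\begin{cases}R_{\max}J_\nu+(t-1)K_ZR_{\max}+K_{RS},&k\le t,\\ J_\nu+tK_Z,&k=t+1.\end{cases}\tag{8}$$

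The integral of $\|\mu_k\|$ is also finite by (F1), so Lemma 2 applies for almost every $o$.

For $k\le t$, apply part 2 of Lemma 2 to the observation factor with index $k$, using (F2). These $t$ terms contribute at most

$$\tfrac t2K_Z\eta^2\big(R_{\max}J_\nu+(t-1)K_ZR_{\max}+K_{RS}\big).\tag{9}$$

For $k=t+1$, put $G=R(\cdot,\hat a_t)-\bar R(\cdot,a_t)$, so that $\sup|G|\le c$. Then

$$\Delta_{t+1}=\big[\bar R(s_t+e_t,a_t)-\bar R(s_t,a_t)\big]+\big[G(s_t+e_t)-G(s_t)\big]+G(s_t).$$

The last term has mean zero over the seed, because $\hat a_t\sim p_{a_t}$. Apply part 2 of Lemma 2 to the first bracket. Apply part 1 to the second bracket, separately for each seed. By (8), the contribution is at most

$$\big(\tfrac12K_{RS}\eta^2+c\eta\big)(J_\nu+tK_Z).\tag{10}$$

Adding (7), (9), and (10) gives

$$|D_t(\nu)|\le\eta J_\nu\big(c+K_{RS}\eta+tK_ZR_{\max}\eta\big)+2K_Z\eta\Big(t(c+K_{RS}\eta)+\tbinom t2K_ZR_{\max}\eta\Big).$$

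Using $\sum_t\binom t2\gamma^t\le H^3$, we obtain

$$\sum_t\gamma^t|D_t(\nu)|\le H(c+\Lambda\eta)\,(\eta J_\nu+2HK_Z\eta).\tag{11}$$

*Combining the estimates.* Applying (5) to $b_0$ gives the first entry of the minimum. Next apply (11) to $\nu$ and (5) to $b_0-\nu$, and take the infimum over $\nu$. This gives the second entry with $\omega_{b_0}$ in place of $\omega$.

It remains to use the motion noise. Let $j$ be the first time at which $\pi$ requests an action from a class $P$ with more than one action. The two processes agree until time $j$, and no signing walk has moved. If there is no such time, they agree forever.

Condition on the observations up to time $j$, and let $b_j$ be the belief. The rewards at time $j$ have equal means. Later states depend on $s_j$ and the current noise only through their sum, which has law $b_j*\rho_P$.

The estimates above allow a different noise law at each time. We may therefore apply them from time $j$, with initial law $b_j*\rho_P$ and the first noise set to zero. Convolution with $b_j$ increases neither norm in Definition 3, so $\omega_{b_j*\rho_P}\le\omega_{\rho_P}$. Averaging over the history, with $\gamma^j\le1$, gives the bound with $\max_P\omega_{\rho_P}$. □

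**Lemma 4** *For every rounding scheme, $V_\pi(b_0)-\bar V_\pi(b_0)\le H\beta+\gamma H^2\Lambda\kappa_\pi$.*

Proof of Lemma 4. Use (4) with the $x_k$ taken from the original model and the $y_k$ from the averaged model, both under $\pi$. For fixed observations, the states at time $k$ differ by at most $\sum_{j<k}\kappa(a_j)$.

The factors before each difference are those of the original model. Writing $\kappa_j=\mathbb E_\pi\kappa(a_j)$, the loss at time $t$ is therefore at most

$$\beta+K_{RS}\sum_{j<t}\kappa_j+K_ZR_{\max}\sum_{j<t}(t-j)\kappa_j .$$

The discounted sum of these quantities is $H\beta+(\gamma HK_{RS}+\gamma H^2K_ZR_{\max})\sum_j\gamma^j\kappa_j$, which equals the stated bound. □

We now prove Theorem 3. Since $V_{\hat\pi}\le\hat V^*$, Lemmas 3 and 4 give (2) for schemes with dyadic probabilities.

For a general scheme, round each probability down to a multiple of $2^{-L}$ and assign the remainder to the first sample in the support. The spread remains at most $r$. Since $\hat A$ is finite and $R$ is bounded, $\beta$ and $\kappa(a)$ change by $O(2^{-L})$, uniformly in $a$. Letting $L\to\infty$ proves (2).

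The belief term follows the argument of [6, 13]. Every $\alpha$-function is bounded by $HR_{\max}$. By translation invariance, a backup of $L'$-Lipschitz functions has Lipschitz constant at most $K_{RS}+\gamma(K_ZHR_{\max}+L')$. By induction, every $\alpha$-function is $H\Lambda$-Lipschitz. Hence each $V_i$ is $H\Lambda$-Lipschitz in $W_1$. So is $\hat V^*$, which is the uniform limit of exact value iteration over $\hat A$.

Let $\epsilon_k=\sup_{b\in\mathscr R_k}(\hat V^*(b)-V_{n-k}(b))$, so that $\epsilon_n\le2HR_{\max}$. For $k<n$ and $b\in\mathscr R_k$, choose a sampled belief $b'$ as in Section II-C. The backup at $b'$ is exact, and therefore

$$\hat V^*(b)-V_{n-k}(b)\le2H\Lambda\delta_B+\hat V^*(b')-V_{n-k}(b')\le2H\Lambda\delta_B+\gamma\epsilon_{k+1}.$$

Thus $\epsilon_0\le2H^2\Lambda\delta_B+2\gamma^nHR_{\max}$. Adding (2) and taking the supremum over $\pi$, or choosing an optimal $\pi$, proves (3). □

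### D. Proof of Theorem 4

*Continuity.* Let $\lambda$ be uniform on the four observation symbols, so that each density is four times a probability. During the first $2\ell$ steps, $(y,\zeta)$ stays in a bounded box. We extend the functions $f,\tilde f$ given below from that box by clipping their arguments. They are then Lipschitz in $\zeta$ as well.

The displayed bit, the indicators of the two time windows, and the reward sign are bounded functions of integer coordinates. They have Lipschitz extensions with values in the same intervals.

Now stretch all coordinates other than $y$ by a large factor. Their contribution to the Lipschitz constants becomes arbitrarily small, while $y$ contributes at most $K_Z/2$ to that of $Z$ and $K_{RS}/2$ to that of $R$. Every action translates the state. The model is thus LS- and LA-continuous, with classes $U$ and $\{flip\}$.

*Reduction to fixed action sequences.* For an action sequence, write $e_k=y_k-y_0$. For $\ell<t\le2\ell$, put

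$$P_t(e)=\mathbb E\Big[\tilde f(y_0+e_t,\zeta)\prod_{k=1}^\ell f(y_0+e_k,\zeta)\Big].$$

Let $P^*$ be the value of this expression when all $e_k$ are zero.

Histories on which a bit is missed contribute zero expected reward. Indeed, reversing the first missed bit preserves the probability of the history and negates all rewards.

Consider the policy that always applies $a^*$, except that it flips at time $\ell$ if the observed bits have odd sum. It earns $R_{\max}P^*$ in expectation at each time in $(\ell,2\ell]$.

Now take any policy over $\hat A$ and condition on the bits. On the history where every bit is seen, its actions form a fixed sequence, independent of $(y_0,\zeta)$. This history contributes at most $R_{\max}P_t(e)$ at time $t$. It contributes zero if *flip* is used at time $t$ or before time $\ell$.

Define the *deficit* at time $t$ to be $P^*$ in these last two cases and $P^*-P_t(e)$ otherwise. We will see that deficits are nonnegative. Since $\gamma\ge1/2$, we have $H\le\ell\le2H$ and $\gamma^{2\ell}\ge4^{-4}$. Suppose that, for every sequence over $\hat A$, the deficits at any two consecutive times in $(\ell,2\ell]$ sum to at least $X$. Splitting that interval into $\ell/2$ pairs gives

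$$V^*(b_0)-\hat V^*(b_0)\ge2^{-9}HR_{\max}X.\tag{12}$$

*Part 1.* Let $a^*$ be at distance at least $\delta$ from $\hat U$. Put

$$\epsilon=\tfrac12\min\{1,J\delta\},\qquad q=\frac{K_Z\delta}8,\qquad\tilde q=\frac{K_{RS}\delta}{2R_{\max}}.$$

Since $\Lambda\delta\le R_{\max}$, we have $\ell q\le1/4$ and $\tilde q\le1/2$.

Let $y_0$ be uniform on $[-\sigma,\sigma]^m$ with $\sigma=2m/J$. Let $\zeta=(\xi,\varphi)$, where $\xi$ is independent of $y_0$ and uniform on the ball of radius $1/\delta$ about the origin. Given $(y_0,\xi)$, let $\varphi\in[0,2\pi]$ have density $(1+\epsilon\cos(\langle\xi,y_0\rangle+\varphi))/2\pi$. The boundary of the cube and the cosine together give $\|\nabla b_0\|\le m/\sigma+\epsilon/\delta\le J$. Take

$$f=1-q+q\cos(\langle\xi,y\rangle+\varphi),\qquad\tilde f=1-\tilde q+\tilde q\cos(\langle\xi,y\rangle+\varphi).$$

Changing variables to a uniform phase $\Theta$, independent of $\xi$, gives

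$$P_t(e)=\mathbb E\prod_{i\in\{0,\dots,\ell\}\cup\{t\}}\big(u_i+v_i\cos(\Theta+\langle\xi,e_i\rangle)\big).$$

Here $(u_0,v_0)=(1,\epsilon)$, $(u_k,v_k)=(1-q,q)$ for $1\le k\le\ell$, and $(u_t,v_t)=(1-\tilde q,\tilde q)$.

Expand the cosines into exponentials and average over $\Theta$. The result is a combination of terms $\mathbb E\cos\langle\xi,\sum\pm e_i\rangle$, with nonnegative coefficients that do not depend on $e$. Every term is largest at $e=0$, so deficits are nonnegative. Also $P^*\ge\prod_iu_i\ge3/8$.

The term that uses just the cosines $i$ and $j$ is $\mathbb E\cos\langle\xi,e_i-e_j\rangle$. Its coefficient is $\frac12v_iv_j\prod_{k\ne i,j}u_k\ge v_iv_j/8$.

The characteristic function of the uniform distribution on a ball is continuous, is less than one away from zero, and tends to zero at infinity. By scaling, there is $c'_m\in(0,1)$ such that $\mathbb E\cos\langle\xi,x\rangle\le1-c'_m$ whenever $|x|\ge\delta/2$. Call indices $i,j$ *far* if $|e_i-e_j|\ge\delta/2$. Then

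$$P^*-P_t(e)\ge\frac{c'_m}8\sum_{i<j\ \text{far}}v_iv_j.\tag{13}$$

Suppose that no flip occurs before time $\ell$ or at times $t,t+1$. A sampled control changes $e$ by at least $\delta$. So for any $i$, at least one of the two indices before and after that control is far from $i$.

Each $i\in\{0,\dots,\ell\}$ is therefore far from at least $\ell/2$ indices in $\{1,\dots,\ell\}$. Allowing for double counting, these pairs contribute at least $(\epsilon+\ell q)\ell q/4$ to the sum in (13). Each such $i$ is also far from $t$ or $t+1$, which contributes a further $(\epsilon+\ell q)\tilde q$ over the two times. The two deficits thus sum to at least

$$X=\frac{c'_m}{16}(\epsilon+\ell q)(\ell q+\tilde q).$$

If one of the excluded flips occurs, one deficit is $P^*\ge3/8\ge X$, so the same bound holds. Finally,

$$\epsilon+\ell q\ge\tfrac18\min\{1,(J+HK_Z)\delta\},\qquad\ell q+\tilde q\ge\frac{\Lambda\delta}{8R_{\max}}.$$

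Substitution in (12) proves part 1.

*Part 2.* Choose $a^*\in U$ and a unit vector $u$ such that $\langle u,\hat a-a^*\rangle\ge\kappa$ for all $\hat a\in\hat U$. Let $y_0$ be uniform on $[-\sigma,\sigma]^m$ with $\sigma=m/J$, so that $\|\nabla b_0\|\le J$. The parameter $\zeta$ is not needed. Take

$$F(y)=\max\{0,\langle u,y\rangle+\sqrt m\,\sigma\},\qquad f=e^{-K_ZF/8},\qquad\tilde f=e^{-K_{RS}F/(2R_{\max})}.$$

We have $F(y_0)\le2\sqrt m\,\sigma$ and $\sigma\le mR_{\max}/\Lambda$. Also $\ell K_Z/8+K_{RS}/(2R_{\max})\le\Lambda/(2R_{\max})$. Hence $P^*\ge\exp(-m^{3/2})$.

If no flip occurs before time $\ell$, then $F(y_k)\ge F(y_0)+\min\{k,\ell\}\kappa$ for every $k$. Therefore

$$P_t(e)\le P^*\exp\Big(-\frac{H\Lambda\kappa}{16R_{\max}}\Big).$$

Every deficit is thus at least a constant depending on $m$ times $\min\{1,H\Lambda\kappa/R_{\max}\}$. Now (12) proves part 2. □

### E. Proofs of the corollaries

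For Corollary 1, let $p_a$ be the convex weights supplied by Theorem 2. Among the admissible weight vectors we take the one of least Euclidean norm, which is a measurable choice. Let $\bar a$ be the mean of $p_a$. Then $r=O(\delta)$ and $|a-\bar a|=O(\kappa_N)$.

Since $g$ is affine, $\kappa(a)\le|a-\bar a|$. The Lipschitz condition and Jensen's inequality give

$$R(s,a)-\bar R(s,a)\le K_{RA}|a-\bar a|+\tfrac12K_2\,\mathbb E_{p_a}|\hat a-\bar a|^2=O(K_{RA}\kappa_N+K_2\delta^2).$$

Substituting these bounds and $\omega(\eta)\le J\eta$ in (2) proves Corollary 1.

The upper bounds in Corollary 2 follow by taking $K_{RA}=K_2=0$ and noting that the loss never exceeds $2HR_{\max}$.

For the lower bounds, comparison of volumes shows that any $N$ samples leave some control at distance at least $c_UN^{-1/m}$, for a constant $c_U\in(0,1]$. Part 1 of Theorem 4 then gives the first term.

If $U$ is a ball, consider spherical caps of angular radius $cN^{-1/(m-1)}$ about the directions of the samples from its center. For small $c$, their total area is less than that of the sphere. The boundary point in an uncovered direction is at distance $\Omega(N^{-2/(m-1)})$ from the convex hull of the samples. Part 2 of Theorem 4 gives the additional term. The larger of the two lower bounds is at least half their sum, which completes the proof. □
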